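\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\frag}{\mathrm{frag}}
\newcommand{\Lab}{\textsc{Label}}
\newcommand{\Cert}{\textsc{Certify}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Walk}{\textsc{Walk}}

\title{Generalization with Arbitrary Policy Spaces\\ in Low-Rank and Coverable MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

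\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning when the agent knows only a policy space that contains the optimal policy. Given a simulator and a gap $\Delta$ in the optimal $Q$-function, polynomial sample complexity is known for spaces of bounded eluder dimension, a condition that excludes even linear thresholds. Without a gap, policy learning is known to be exponentially hard even in Block MDPs.

We prove that with a gap and a local simulator, \emph{every} policy space of bounded VC dimension is learnable with polynomially many queries in \emph{every} low-rank MDP. The algorithm needs no value function class, representation class or exploratory distribution. We then characterize the dynamics for which such a guarantee holds: they are exactly those whose feature distributions have polynomially growing fragmentation number. Finally, under the weaker assumption of coverability, we show that the optimal dependence on the horizon $H$ is $\exp(\Theta(\sqrt{H\log(1/\Delta)}))$, for two actions and $e^{-H}\le\Delta\le H^{-4}$.
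\end{abstract}

\section{Introduction}

Policy learning is attractive because it asks the practitioner to model only the decisions, and not the values or the transitions behind them. In practice the policy space is a rich parametric family, such as a neural network. Theory has had little to offer for such spaces, because a policy carries no prediction of future reward, and most exploration methods are driven by such predictions.

Mou, Wen and Chen~\cite{mou} showed that exploration is nevertheless possible. With a simulator and a gap $\Delta$, their algorithm finds an $\varepsilon$-optimal policy from $\tilde O(H\dim_E(\Theta)(\Delta^{-2}+\varepsilon^{-1}))$ trajectories in any Markov decision process (MDP), where $\dim_E(\Theta)$ is the eluder dimension of the policy space. This dimension is infinite for linear threshold policies, which are indeed exponentially hard under worst-case dynamics~\cite{du-good}. Rich policy spaces therefore require an assumption on the dynamics.

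The usual assumptions, such as low rank or coverability, have appeared to be of no help. Krishnamurthy, Li and Sekhari~\cite{kls} proved a $2^{\Omega(H)}$ lower bound in Block MDPs with a realizable policy space and a generative model, and interpreted it as showing that policy learning cannot explore. Their instances have no gap. This leaves two questions:
\begin{enumerate}
\item Under the assumptions of~\cite{mou}, can an arbitrary policy space guide exploration in a structured MDP?
\item Exactly which dynamics make every policy space learnable?
\end{enumerate}

We answer both. Our results assume a local simulator, a realizable optimal policy and a gap.
\begin{itemize}
\item Every policy space of VC dimension $d$ is learnable in every MDP of rank $r$ with $\mathrm{poly}(d,r,A,H,1/\Delta,1/\varepsilon)$ queries, where $A$ is the number of actions. The factorization of the MDP is unknown and unrestricted. The algorithm accesses the policy space only through weighted classification. This follows from a bound in terms of an eluder dimension measured along the dynamics (Theorem~\ref{thm:main}).
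\item A family of next-feature distributions makes all policy spaces polynomially learnable if and only if its fragmentation number at scale $\alpha$ is polynomial in $1/\alpha$ (Theorem~\ref{thm:frag} and Corollary~\ref{cor:dichotomy}).
\item Coverability alone gives an intermediate rate. The dependence on the horizon is $\exp(\Theta(\sqrt{H\log(1/\Delta)}))$ (Theorems~\ref{thm:cov-upper} and~\ref{thm:cov-lower}).
\end{itemize}

The closest positive results are those of Mhammedi, Foster and Rakhlin~\cite{mfr}. With a local simulator, they obtain polynomial bounds under coverability when $Q^*$ lies in a known class, and under pushforward coverability and a gap when $V^*$ does. Our first algorithm has the architecture of their algorithm RVFS: test a next-state distribution for uncertainty, recurse if needed, and finish by behavior cloning. What is new is that disagreement among \emph{policies} is a sufficient test, so the value function can be arbitrarily complex. Theorem~\ref{thm:cov-lower} shows that the value class cannot be dropped in the same way under plain coverability. To our knowledge, Theorem~\ref{thm:main} is the first polynomial guarantee for general policy spaces in low-rank MDPs that uses neither a second function class nor a given exploratory distribution.

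\subsection{Preliminaries and Problem Setup}

An MDP has states arranged in layers $1,\dots,H$ and an action set $\cA$ of size $A$. Rewards are nonnegative and sum to at most one along every path. A \emph{pair} $z=(s,a)$ belongs to the layer of $s$. We add a root pair $z_0$ in layer $0$, with zero reward, whose successor is the initial state. A \emph{query} to the simulator names either $z_0$ or a pair $(s,a)$ whose state was returned earlier. The answer is an independent draw of the reward and, below layer $H$, of the next state.

Each state has a feature $\phi(s)\in\cX$, which may include the layer or be the state itself. A policy space is a family of maps $\mu_\theta:\cX\to\cA$, $\theta\in\Theta$. We write $\mu_\theta(s)$ for $\mu_\theta(\phi(s))$, and $\cA(s)=\{\mu_\theta(s):\theta\in\Theta\}$. The value functions of $\mu_\theta$ are $V^\theta,Q^\theta$, and the optimal ones are $V^*,Q^*$. A policy is $\varepsilon$-optimal if its expected return is at least $Q^*(z_0)-\varepsilon$.

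The \emph{disagreement set} of two policies is
\[
D(\theta,\theta')=\{x\in\cX:\mu_\theta(x)\ne\mu_{\theta'}(x)\},
\]
and we say that a state lies in it when its feature does. Throughout, $d\ge1$ bounds the VC dimension of the family of disagreement sets. This dimension is at most $2\log_2|\Theta|$, and for two actions it is at most a constant times the VC dimension of $\Theta$. We adopt the usual measurability conventions of VC theory. The notation $\tilde O$ hides polylogarithmic factors in the displayed parameters and $1/\delta$.

We use the realizability and separation assumptions of~\cite{mou}.

\begin{assumption}\label{ass}
There are $\theta^*\in\Theta$ and a known $\Delta\in(0,1]$ such that, at every state $s$, the action $\mu_{\theta^*}(s)$ is optimal and every other $a\in\cA(s)$ satisfies $Q^*(s,a)\le V^*(s)-\Delta$.
\end{assumption}

\subsection{Additional related works}

Without realizability or a gap, the worst-case complexity of a policy space under a simulator is governed by its spanning capacity~\cite{jia}; see~\cite{online-span} for online access. This capacity is exponential in $H$ for most rich spaces. Other guarantees assume that an exploratory reset distribution is given~\cite{kl,psdp,kls,li}. In that model, Li~\cite{li} obtains the rate $\exp(\Theta(\sqrt H))$ under realizability and pushforward concentrability. Our Theorem~\ref{thm:cov-upper} shares with that work the use of importance sampling over a block of layers, but our agent must find the relevant states itself.

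Recursive exploration driven by a test of the next-state distribution appears in~\cite{kal,dann,du-dsec}, in each case with a value class. Definition~\ref{def:dim} is related in spirit to the distributional eluder dimension of~\cite{jin}. The fragmentation number is taken from Blanchard, Shetty and Rakhlin~\cite{bsr}, who characterize the distribution families under which all VC classes are online learnable. Corollary~\ref{cor:dichotomy} is a counterpart for reinforcement learning, where labels are not observed. Our lower bounds build on the tree with a hidden leaf in~\cite{du-good} and on the random decoders of~\cite{sekhari,kls}.

\section{Combinatorial notions of complexity along the dynamics}

For a pair $z$, let $\nu_z$ be the law of the feature of the next state. Let $\cP_h=\{\nu_z: z\text{ in layer }h-1\}$. The agent does not know these families.

The eluder dimension counts how often a single new state can reveal a new disagreement. We count only disagreements that some transition produces with noticeable probability.

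\begin{definition}[Eluder dimension along the dynamics]\label{def:dim}
Let $\cP$ be a family of distributions on $\cX$ and $\alpha\in(0,1]$. Then $\dim_\alpha(\Theta,\cP)$ is the supremum of all $K$ for which there are sets $E_t\subseteq\cX$, laws $\nu_t\in\cP$ and policies $\theta_t,\theta_t'\in\Theta$, $t\in[K]$, such that
\[
\nu_t(E_t)\ge\alpha,\qquad E_t\subseteq D(\theta_t,\theta_t'),\qquad E_i\cap D(\theta_t,\theta_t')=\varnothing\quad\text{for all } i<t .
\]
\end{definition}

\begin{definition}[Fragmentation number~\cite{bsr}]
The number $\frag_\alpha(\cP)$ is the supremum of all $N$ for which there are disjoint sets $E_1,\dots,E_N\subseteq\cX$ and laws $\nu_1,\dots,\nu_N\in\cP$ with $\nu_i(E_i)\ge\alpha$ for all $i$.
\end{definition}

The first quantity is small as soon as either the policy space or the dynamics is simple.

\begin{proposition}\label{prop:min}
For all $h$ and $\alpha$, we have $\dim_\alpha(\Theta,\cP_h)\le\min\{\dim_E(\Theta),\frag_\alpha(\cP_h)\}$.
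\end{proposition}

\subsection{Examples}\label{sec:examples}

The following bounds hold whatever the policy space. They are proved, together with Proposition~\ref{prop:min}, in Appendix~\ref{app:examples}.

\begin{example}[Pushforward coverability]\label{ex:push}
If some distribution $\rho$ satisfies $\nu\le C\rho$ for all $\nu\in\cP_h$, then $\frag_\alpha(\cP_h)\le C/\alpha$. This is the condition of~\cite{mfr}, here required only of the features.
\end{example}

\begin{example}[Low-rank and Block MDPs]\label{ex:rank}
An MDP has rank at most $r$ if the next-state laws of each layer span a linear space of dimension at most $r$. Then $\frag_\alpha(\cP_h)\le 2r/\alpha$. A Block MDP with $r$ latent states per layer is a special case. There, each state is emitted by a latent state that it determines, and the reward and the next latent state depend only on the current latent state and the action.
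\end{example}

\begin{example}[Noisy features]\label{ex:gauss}
If every $\nu\in\cP_h$ has the form $\mathcal N(u,\sigma^2I)$ with $\|u\|_2\le R\sigma$, then $\frag_\alpha(\cP_h)\le e^{R^2}/\alpha^2$. The bound does not depend on the feature dimension, and the rest of the state may evolve arbitrarily.
\end{example}

\section{Generalization with Arbitrary Policy Spaces}

\subsection{A policy learning algorithm}

The algorithm computes the optimal action at a state by comparing rollouts. For a rich policy space, nearly every state of a rollout may remain uncertain forever, so we cannot wait for the surviving policies to agree on it. We ask instead that any surviving policy agree with a fixed representative on \emph{most of the next-state distribution}. Since $\theta^*$ survives, the representative is then nearly optimal for that step. The gap converts nearly correct returns into exactly correct labels, so errors do not accumulate across layers.

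For each layer $h$ we keep a set $Z_h$ of labeled states, initially empty. Let $\Theta_h$ be the set of policies that agree with all labels in $Z_h$. We also keep a representative $\hat\theta_h\in\Theta_h$. The input is an integer $K\ge1$. With $\iota=\log\frac{2AHKd}{\Delta\varepsilon\delta}$ and a sufficiently large absolute constant $c$, set
\[
\alpha=\frac{\Delta}{128H},\quad m=\Big\lceil\frac{cd\iota}{\alpha}\Big\rceil,\quad M=\Big\lceil\frac{cdK\iota}{\alpha}\Big\rceil,\quad n=\Big\lceil\frac{c\iota}{\Delta^2}\Big\rceil,\quad n_0=\Big\lceil\frac{cd\iota^2}{\varepsilon}\Big\rceil .
\]

\begin{algo}[Policy elimination with certified transitions]\label{alg:main}\
\begin{description}[leftmargin=1.5em]
\item[Main.] Generate $n_0$ trajectories from $z_0$, playing $\Lab(s)$ at every state $s$. Return a policy in $\Theta$ that agrees with all their actions. Abort if there is none.
\item[$\Lab(s)$.] For each $a\in\cA(s)$, let $\hat Q(s,a)$ be the average return of $n$ successive rollouts from $(s,a)$. Within a rollout, before querying a pair $z$ in a layer $j-1<H$, call $\Cert(z)$; at the state then returned, play the action of $\hat\theta_j$. Return $\arg\max_a\hat Q(s,a)$.
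\item[$\Cert(z)$, for $z$ in layer $h-1$.]\
\begin{enumerate}
\item Query $z$ $m$ times. The \emph{test} passes if every $\theta\in\Theta_h$ disagrees with $\hat\theta_h$ on at most $4\alpha m$ of these states. If it passes, return.
\item If this is failure number $K+1$ in layer $h$, abort. Otherwise draw a \emph{batch} of $M$ further successors of $z$, call $\Lab$ on each, and add the results to $Z_h$.
\item Replace $\hat\theta_h$ by any element of the new $\Theta_h$. Abort if there is none.
\end{enumerate}
\end{description}
\end{algo}

Labeling a state in layer $h$ triggers tests only in later layers. Hence the recursion has depth $O(H)$, and each batch of a layer is fully labeled before the next test in that layer.

\subsection{Efficient Implementation}

A \emph{weighted classification oracle} takes features $x_i$ and functions $w_i:\cA\to\mathbb R$, and returns a maximizer of $\sum_i w_i(\mu_\theta(x_i))$ over $\Theta$. Finding a policy that agrees with given labels takes one call. A test also takes one call: give weight $1$ to each disagreement with $\hat\theta_h$ on the test sample, and weight $-(m+1)$ to each violated label of $Z_h$. The policy $\hat\theta_h$ scores zero, so every maximizer lies in $\Theta_h$. The number of oracle calls and the remaining running time are therefore polynomial in the number of queries.

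\subsection{Sample complexity guarantees}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\varepsilon,\delta\in(0,1)$, and let $K\ge\max_h\dim_{\alpha}(\Theta,\cP_h)$ for $\alpha=\Delta/(128H)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\varepsilon$-optimal policy in $\Theta$. The number of queries is
\[
\tilde O\left(\frac{Ad^2H^3}{\Delta^3}\Big(\frac{HK^2}{\Delta}+\frac1\varepsilon\Big)\right).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-main}. We have not optimized the exponents. When $\dim_E(\Theta)$ is small, the bound of~\cite{mou} is better. The new content is the case where $\dim_E(\Theta)$ is large or infinite.

\begin{corollary}\label{cor:rank}
Under Assumption~\ref{ass}, in any MDP of rank at most $r$, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using
\[
\tilde O\left(Ad^2\Big(\frac{r^2H^6}{\Delta^6}+\frac{H^3}{\Delta^3\varepsilon}\Big)\right)
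\]
queries. In a Block MDP whose initial latent state and latent transitions are deterministic, the same number of ordinary episodes suffices, with no simulator.
\end{corollary}

The first claim follows from Proposition~\ref{prop:min} and Example~\ref{ex:rank}. For the second, a query of $(s,a)$ is reproduced by an episode that replays the actions leading to $s$ and then plays $a$. Earlier algorithms for this model use a value class~\cite{kal,dann}.

Ties are harmless if the policy space predicts them. Suppose each $\mu_\theta$ returns a nonempty set of actions, $\mu_{\theta^*}(s)$ is the set of all optimal actions, and all other actions lose at least $\Delta$. Let $\Lab$ evaluate every action and return those within $\Delta/2$ of the best estimate, and let policies play the first action of their set. The proof applies unchanged, because it bounds every estimation error by $3\Delta/16<\Delta/4$.

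\subsection{A minimax lower bound for any family of dynamics}

The next result applies to every family of feature distributions. Our lower bounds allow randomized algorithms and outputs outside $\Theta$.

\begin{theorem}\label{thm:frag}
Let $\cP$ satisfy $\frag_\alpha(\cP)\ge 8^L$ for an integer $L\ge1$, and put $H=L\lceil\alpha^{-1}\log(4L)\rceil+1$. There are a two-action policy space of size $2^L$ and a family of horizon-$H$ MDPs with the following properties. Each MDP has $\cP_h\subseteq\cP$ for all $h$ and satisfies Assumption~\ref{ass} with $\Delta=1/(8H)$. Any algorithm that finds a $1/8$-optimal policy with probability at least $1/2$ on each of them needs at least $2^{L-2}-2$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:frag}. Call $\cP$ \emph{tractable} if there is a polynomial $f$ with the following property. For every finite two-action space $\Theta$ and all $H,\Delta,\varepsilon$, some algorithm with $f(\log|\Theta|,H,1/\Delta,1/\varepsilon)$ queries finds an $\varepsilon$-optimal policy, with probability at least $1/2$, in every MDP that satisfies Assumption~\ref{ass} and has all $\cP_h\subseteq\cP$.

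\begin{corollary}\label{cor:dichotomy}
A family $\cP$ is tractable if and only if $\frag_\alpha(\cP)$ is bounded by a polynomial in $1/\alpha$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:min}. Conversely, let $8\le N\le\frag_\alpha(\cP)$ be an integer, and apply Theorem~\ref{thm:frag} with $L=\lfloor\log_8N\rfloor$. Tractability gives $N^{1/3}/8-2\le\mathrm{poly}(\log N,1/\alpha)$. Hence $N\le\mathrm{poly}(1/\alpha)$.
\end{proof}

\section{Policy Learning in Coverable Systems}

An MDP is \emph{$C$-coverable}~\cite{xie} if for each $h$ there is a distribution $\rho_h$ such that, under every policy, the law of the state in layer $h$ is at most $C\rho_h$. The agent does not know $\rho_h$. This condition constrains whole policies rather than single transitions, and it does not bound the fragmentation number. In this section $\cA=\{0,1\}$ and $\Theta$ is finite.

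\subsection{A policy learning algorithm for coverable systems}

We no longer try to compute optimal actions. Each policy is instead either \emph{evaluated} from the root, or \emph{refuted} by a state where its own $Q$-function lacks the gap. Two policies that disagree often cannot both have the gap everywhere, and a walk that switches between them a few times finds a state that refutes one of them. Coverability implies that this state also works for many other pairs of policies.

Set $q=\Delta/(32H)$, $k=\lceil\sqrt{H\log(1/q)}\,\rceil$, $J=2\lceil H/k\rceil+1$, and
\[
\kappa=\frac{\varepsilon^2q^{2J}}{32C},\quad T=\Big\lceil\frac1\kappa\log\frac{2|\Theta|}{\delta}\Big\rceil,\quad \eta=\frac{\min\{\varepsilon,\Delta\}}{32},\quad n_1=\Big\lceil\frac{4^k}{\eta^2}\log\frac{24T|\Theta|}{\delta}\Big\rceil .
\]

\begin{algo}[Evaluate or refute]\label{alg:cov}\
\begin{description}[leftmargin=1.5em]
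\item[Main.] Start with $U=\Theta$. Repeat the following $T$ times, or until $U$ is empty.
\begin{enumerate}
\item Draw $\theta_1,\theta_2,\theta_3$ independently and uniformly from $U$. Let $s=\Walk(\theta_1,\theta_2)$.
\item Run $\Probe(z,\theta_3)$ for $z=z_0$, $(s,0)$ and $(s,1)$.
\item (Evaluate.) Remove from $U$ each $\theta$ with $Q^+_\theta(z_0)-Q^-_\theta(z_0)\le\varepsilon$, and record its score $Q^-_\theta(z_0)$.
\item (Refute.) If $\cA(s)=\{0,1\}$, remove from $U$ each $\theta$ with
\[Q^+_\theta(s,\mu_\theta(s))<Q^-_\theta(s,1-\mu_\theta(s))+\Delta .\]
\end{enumerate}
Return the policy with the largest recorded score, or any policy if there is none.
\item[$\Walk(\theta,\theta')$.] Draw an initial state, make $J$ moves, and return the final state. A \emph{move} from layer $h$ picks, independently and uniformly, an action, one of the two policies, and a target layer in $\{h,\dots,H\}$. If the target is $h$, it stays put. Otherwise it plays the action and then follows the chosen policy to the target layer.
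\item[$\Probe(z,\theta')$, for $z$ in layer $h$.] Draw $n_1$ trajectories that start with $z$, play uniformly in the next $k'=\min\{k,H-h\}$ layers, and then follow $\theta'$. For each $\theta\in\Theta$ and each trajectory, define three numbers:
\begin{itemize}
\item $G$ is the return;
\item $\omega=2^{k'}$ if all $k'$ random actions agree with $\theta$, and $\omega=0$ otherwise;
\item $I$ is the indicator of a visit to $D(\theta,\theta')$ after layer $h+k$.
\end{itemize}
Let $Q^-_\theta(z)$ be the average of $\omega G(1-I)$, minus $\eta$. Let $Q^+_\theta(z)$ be the average of $\omega G(1-I)+\omega I$, plus $\eta$.
\end{description}
\end{algo}

Unlike Algorithm~\ref{alg:main}, this algorithm enumerates $\Theta$. We claim only statistical efficiency for it.

\subsection{Sample complexity guarantees}

\begin{theorem}\label{thm:cov-upper}
Let the MDP be $C$-coverable and satisfy Assumption~\ref{ass} with $\Delta\ge e^{-H}$, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:cov} returns an $\varepsilon$-optimal policy. The number of queries is
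\[
\tilde O\Big(\frac{C\log^2(2|\Theta|)}{\varepsilon^4}\Big)\cdot\exp\Big(O\big(\sqrt{H\log(2H/\Delta)}\big)\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-cov}.

\subsection{A matching minimax lower bound}

\begin{theorem}\label{thm:cov-lower}
Let $H\ge9$ and $e^{-H}\le\Delta\le H^{-4}$. There are a two-action policy space with $\log|\Theta|=O(H\log H)$ and a family of $H$-coverable MDPs satisfying Assumption~\ref{ass} with the following property. Any algorithm that finds a $1/4$-optimal policy with probability at least $1/2$ on each of them needs at least
\[
\tfrac1{48}\exp\Big(\tfrac1{10}\sqrt{H\log(1/\Delta)}\Big)-H-1
\]
queries.
\end{theorem}

The proof is in Appendix~\ref{app:cov}. In this range $\log(2H/\Delta)=O(\log(1/\Delta))$, so the exponents in Theorems~\ref{thm:cov-upper} and~\ref{thm:cov-lower} agree up to a constant. By contrast, a class containing $Q^*$ gives polynomial sample complexity under coverability~\cite{mfr}.

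\section{Proofs}

We prove the two upper bounds here. In each case we state the lemmas, derive the theorem, and then prove the lemmas.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We use the relative approximation theorem for VC classes~\cite{lls,hs}. There is an absolute constant $c_0$ with the following property. Consider a family of sets of VC dimension at most $d$, a distribution $\nu$, and $\beta,\delta'\in(0,1)$. Let $\hat\nu$ be the empirical distribution of at least $c_0\beta^{-1}(d\log(2/\beta)+\log(1/\delta'))$ independent draws from $\nu$. Then with probability at least $1-\delta'$,
\begin{equation}\label{eq:vc}
|\hat\nu(D)-\nu(D)|\le\tfrac12\max\{\nu(D),\beta\}\qquad\text{for every $D$ in the family.}
\end{equation}

For the analysis, we attach a \emph{shadow} to each rollout and to each of the $n_0$ main trajectories. The shadow starts from the same pair. It copies the real trajectory until the latter chooses an action other than that of $\theta^*$. From that state on, it follows $\theta^*$ with auxiliary randomness. Simulator answers are fresh draws. So, given everything before the rollout, the shadow has the law of a trajectory that starts from the given pair and follows $\theta^*$.

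Call a rollout step \emph{safe} if, just before its pair $z$ in layer $j-1$ is queried,
\[
\nu_z(D(\hat\theta_j,\theta^*))\le8\alpha .
\]
Let $Y$ be the indicator that, in some safe step of the rollout, the returned state lies in $D(\hat\theta_j,\theta^*)$. Given everything before the rollout, $Y=1$ with probability at most $8\alpha H=\Delta/16$.

Let $\cE$ be the event that all of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item Every test sample satisfies~\eqref{eq:vc} for the disagreement sets, with $\beta=\alpha$.
\item Every batch satisfies~\eqref{eq:vc} for the disagreement sets, with $\beta=\alpha/K$.
\item In every completed group of $n$ rollouts from a pair $(s,a)$, the average shadow return is within $\Delta/16$ of $Q^*(s,a)$, and the average of $Y$ is at most $\Delta/8$.
\item The shadows of the main trajectories satisfy~\eqref{eq:vc} with $\beta=\varepsilon$, for the sets $\{\text{trajectories that visit }D(\theta,\theta^*)\}$, $\theta\in\Theta$.
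\end{enumerate}
If the algorithm aborts, we complete any missing shadows with auxiliary randomness, and set $Y=0$ for rollouts that were never started.

\begin{lemma}\label{lem:event}
$\Prob(\cE)\ge1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:count}
On $\cE$, at most $K$ tests fail in each layer.
\end{lemma}

\begin{lemma}\label{lem:label}
On $\cE$, every call $\Lab(s)$ that returns has $|\hat Q(s,a)-Q^*(s,a)|\le3\Delta/16$ for all $a\in\cA(s)$, and it returns $\mu_{\theta^*}(s)$.
\end{lemma}

We now prove the theorem. On $\cE$, all labels are correct by Lemma~\ref{lem:label}, so $\theta^*$ agrees with all of them. Together with Lemma~\ref{lem:count}, this rules out every abort. It also shows that the main trajectories equal their shadows. The output $\theta$ agrees with $\theta^*$ on all of them. By (E4), a trajectory of $\theta^*$ visits $D(\theta,\theta^*)$ with probability at most $\varepsilon$. The trajectories of the two policies can be coupled to coincide outside this event, so $\theta$ is $\varepsilon$-optimal.

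On every run, each layer has at most $K$ batches, so there are at most $H(KM+n_0)$ calls to $\Lab$. Charge to each call the query that produced its state, its own rollout queries, and the tests preceding them. This is at most $1+AnH(m+1)$ queries per call. Multiplying the two bounds gives the stated sample complexity. \qed

\subsubsection{Proof of Lemma~\ref{lem:event}}

Given the past, each test sample and each batch is i.i.d.\ from its law $\nu_z$. So~\eqref{eq:vc} applies to (E1) and (E2). In (E3), the variables lie in $[0,1]$. The shadow returns have conditional mean $Q^*(s,a)$, and $Y$ has conditional mean at most $\Delta/16$. By the Azuma--Hoeffding inequality, each group violates (E3) with probability at most $3\exp(-n\Delta^2/128)$.

For (E4), the shadows are i.i.d.\ trajectories of $\theta^*$. Any $t\ge d$ trajectories contain at most $tH$ features. By Sauer's lemma, the sets in (E4) induce at most $(etH/d)^d$ patterns on them. Their VC dimension is thus $O(d\log(2H))$, and~\eqref{eq:vc} applies.

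For large $c$, each individual failure probability is at most $3e^{-c'c\iota}$, where $c'>0$ is an absolute constant. The number of samples and groups is deterministically at most a polynomial in $c$ and $e^{\iota}$. A union bound finishes the proof when $c$ is large enough. \qed

\subsubsection{Proof of Lemma~\ref{lem:count}}

Suppose that $K+1$ tests fail in layer $h$. Let $\nu_t\in\cP_h$ be the law in the $t$-th of them. Let $\theta_t'$ be the representative at that time, let $\theta_t\in\Theta_h$ be a policy that caused the failure, and put $D_t=D(\theta_t,\theta_t')$. The empirical mass of $D_t$ exceeds $4\alpha$, so (E1) gives $\nu_t(D_t)\ge2\alpha$.

For $i<t$, batch $i$ was added to $Z_h$ before test $t$. Both $\theta_t$ and $\theta_t'$ agree with its labels, so $D_t$ contains none of its states. By (E2), $\nu_i(D_t)\le\alpha/K$.

Let $E_t=D_t\setminus\bigcup_{u>t}D_u$. Then $\nu_t(E_t)\ge2\alpha-K\cdot\alpha/K=\alpha$. Moreover $E_t\subseteq D_t$, and $E_i\cap D_t=\varnothing$ for $i<t$. Hence $\dim_\alpha(\Theta,\cP_h)\ge K+1$, a contradiction. \qed

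\subsubsection{Proof of Lemma~\ref{lem:label}}

We use induction on the order in which calls return. Consider a call $\Lab(s)$. Every label stored before it returns comes from a call that returned earlier. Hence $\theta^*\in\Theta_j$ for all $j$ throughout this call.

Consider a step of one of its rollouts, with pair $z$ in layer $j-1$. If the test in $\Cert(z)$ passed, then $D(\hat\theta_j,\theta^*)$ has empirical mass at most $4\alpha$. By (E1), its $\nu_z$-mass is at most $8\alpha$. If the test failed, then the new $\hat\theta_j$ agrees with $\theta^*$ on a batch from $\nu_z$. By (E2), the mass is at most $\alpha/K$. So every step is safe.

Consequently, a rollout with $Y=0$ equals its shadow. Returns lie in $[0,1]$, so (E3) gives
\[
|\hat Q(s,a)-Q^*(s,a)|\le\Delta/16+\Delta/8=3\Delta/16 .
\]
By Assumption~\ref{ass}, the maximizer of $\hat Q(s,\cdot)$ is $\mu_{\theta^*}(s)$. \qed

\subsection{Proof of Theorem~\ref{thm:cov-upper}}\label{sec:proof-cov}

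For $z$ in layer $h$, let $b_z(\theta,\theta')$ be the probability that a trajectory that starts with $z$ and follows $\theta$ visits $D(\theta,\theta')$ after layer $h+k$. We use the following terms for two policies $\theta,\theta'$.
\begin{itemize}
\item They are \emph{close} if a trajectory of $\theta$ from the root visits $D(\theta,\theta')$ with probability at most $\varepsilon/2$.
\item The policy $\theta$ is \emph{weak} at $s$ if $Q^\theta(s,1-\mu_\theta(s))>V^\theta(s)-\Delta/2$.
\item A state is \emph{contested} if it lies in $D(\theta,\theta')$ and at least one of the two policies is weak there.
\item A contested state $s$ is a \emph{witness} if $b_{(s,a)}(\theta,\theta')\le\Delta/8$ and $b_{(s,a)}(\theta',\theta)\le\Delta/8$ for both actions $a$.
\end{itemize}
The set $W_{\theta,\theta'}$ of witnesses is symmetric in the two policies. Let $\lambda_{\theta,\theta'}$ be the law of $\Walk(\theta,\theta')$.

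\begin{lemma}\label{lem:probe}
With probability at least $1-\delta/(6T)$, a call $\Probe(z,\theta')$ is \emph{accurate}, meaning that for all $\theta\in\Theta$,
\[
Q^-_\theta(z)\le Q^\theta(z)\le Q^+_\theta(z)\le Q^-_\theta(z)+b_z(\theta,\theta')+4\eta .
\]
\end{lemma}

\begin{lemma}\label{lem:walk}
If $\theta$ and $\theta'$ are not close, then $\lambda_{\theta,\theta'}(W_{\theta,\theta'})\ge\varepsilon q^J/2$.
\end{lemma}

The last lemma is a decoupling inequality of the kind used for posterior sampling~\cite{zhang}.

\begin{lemma}\label{lem:decouple}
Let $\xi,\xi'$ be i.i.d.\ indices in a finite set. For each index $i$, let $W_i$ be a set and $\lambda_i$ a distribution. Suppose $\lambda_i\le C\rho$ for all $i$ and one distribution $\rho$. Then
\[
\E\,\lambda_{\xi'}(W_\xi)\ge\big(\E\,\lambda_\xi(W_\xi)\big)^2/C .
\]
\end{lemma}

We now prove the theorem. Given its random choices, $\Walk$ runs a fixed policy up to a fixed layer. The law $(p_h)$ of that layer does not depend on the two policies. Hence $\lambda_{\theta,\theta'}\le C\rho$ for all $\theta,\theta'$, with $\rho=\sum_hp_h\rho_h$.

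Fix a round and condition on $U\ne\varnothing$. Call $\theta\in U$ \emph{exposed} if it is close to $\theta_3$, or if $s\in W_{\theta,\theta_3}$ and $\theta$ is weak at $s$. If the three probes are accurate, every exposed policy is removed. Indeed, in the first case its interval at $z_0$ has length at most $\varepsilon/2+4\eta\le\varepsilon$. In the second case $\cA(s)=\{0,1\}$, and
\[
Q^+_\theta(s,\mu_\theta(s))-Q^-_\theta(s,1-\mu_\theta(s))<\Delta/2+2(\Delta/8+4\eta)\le\Delta .
\]

We claim that the expected fraction of exposed policies is at least $\kappa$. Let $\theta$ be a further independent uniform draw from $U$. If $\theta$ and $\theta_3$ are close with probability at least $1/2$, the claim holds. Otherwise, apply Lemmas~\ref{lem:walk} and~\ref{lem:decouple} with $\xi=(\theta,\theta_3)$ and $\xi'=(\theta_1,\theta_2)$. They give
\[
\Prob(s\in W_{\theta,\theta_3})\ge\frac{(\varepsilon q^J/4)^2}{C}=2\kappa .
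\]
On this event, at least one of $\theta,\theta_3$ is weak at $s$. The two are i.i.d.\ and independent of $s$, and $W$ is symmetric. So with probability at least $\kappa$, we have $s\in W_{\theta,\theta_3}$ and $\theta$ weak at $s$. This proves the claim.

Let $X_t$ be $|U|$ after $t$ rounds if all probes so far were accurate, and $0$ otherwise. The claim gives $\E X_{t+1}\le(1-\kappa)\E X_t$, so $\E X_T\le|\Theta|e^{-\kappa T}\le\delta/2$. There are at most $3T$ probes. Thus, with probability at least $1-\delta$, all probes are accurate and $U$ ends empty.

On this event $\theta^*$ is never refuted, by Assumption~\ref{ass} and $Q^{\theta^*}=Q^*$. It is therefore evaluated, with a score of at least $Q^*(z_0)-\varepsilon$. Every score is a lower bound on the value of its policy, so the output is $\varepsilon$-optimal.

The number of queries is $O(THn_1)$. Since $\Delta\ge e^{-H}$, we have $\log(1/q)=O(H)$. Hence $H\Delta^{-2}4^kq^{-2J}=\exp(O(\sqrt{H\log(1/q)}))$, which gives the stated bound. \qed

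\subsubsection{Proof of Lemma~\ref{lem:probe}}

Weighting by $\omega$ turns the law of a probe trajectory into that of following $\theta$ through layer $h+k$ and $\theta'$ afterwards. This coincides with following $\theta$ throughout, up to the first visit to $D(\theta,\theta')$ after layer $h+k$. Writing $\E^\theta$ for the expectation under $\theta$ from $z$, we get
\[
\E[\omega G(1-I)]=\E^\theta[G(1-I)],\qquad \E[\omega I]=b_z(\theta,\theta').
\]
Since $G\in[0,1]$, the value $Q^\theta(z)$ lies between the means of the two averaged variables, and these means differ by $b_z(\theta,\theta')$. Both variables lie in $[0,2^k]$. By Hoeffding's inequality, all $2|\Theta|$ averages are within $\eta$ of their means, except with probability $4|\Theta|\exp(-2n_1\eta^2/4^k)\le\delta/(6T)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:walk}}

Write $D=D(\theta,\theta')$ and $W=W_{\theta,\theta'}$. In a move, each choice of action, policy and target has probability at least $1/(4H)$. A move stays put with probability at least $1/H\ge q$. We make two claims.

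\emph{(a) From any $s\in D$, a move ends at a contested state with probability at least $q$.} If $s$ is contested, it suffices to stay put. Suppose it is not, and let $h$ be its layer. The performance difference identity~\cite{kl} states that
\[
V^\theta(s)-V^{\theta'}(s)=\E^\theta\Big[\sum_{t=h}^H\big(Q^{\theta'}(s_t,\mu_\theta(s_t))-V^{\theta'}(s_t)\big)\,\Big|\,s_h=s\Big].
\]
Add the same identity with $\theta$ and $\theta'$ exchanged. The left sides cancel. The two terms with $t=h$ sum to at most $-\Delta$, because neither policy is weak at $s$. Any later term is zero outside $D$, negative at an uncontested state of $D$, and at most $1$ at a contested state. Therefore
\[
\sum_{t>h}\Big(\Prob^\theta(s_t\text{ contested}\mid s_h=s)+\Prob^{\theta'}(s_t\text{ contested}\mid s_h=s)\Big)\ge\Delta .
\]
So the move ends at a contested state with probability at least $\Delta/(4H)\ge q$.

\emph{(b) From a contested state $s\notin W$ in layer $h$, a move ends in $D$ after layer $h+k$ with probability at least $q$.} Since $s$ is not a witness, some action followed by one of the two policies visits $D$ after layer $h+k$ with probability more than $\Delta/8$. Summing over target layers gives probability at least $(\Delta/8)/(4H)=q$.

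Let $F_i$ be the union of $W$ and the states of $D$ in layers after $ik$. The policies are not close, so the first move ends in $F_0=D$ with probability at least $(\varepsilon/2)/(4H)\ge\varepsilon q/2$. Moves never decrease the layer. By (a), (b), and the option of staying at a witness, two moves lead from any state of $F_i$ into $F_{i+1}$ with probability at least $q^2$. Finally, $F_{\lceil H/k\rceil}=W$. \qed

\subsubsection{Proof of Lemma~\ref{lem:decouple}}

Let $f_i=d\lambda_i/d\rho\le C$, $\bar f=\E f_\xi$ and $g(s)=\Prob(s\in W_\xi)$. For each $s$, the Cauchy--Schwarz inequality gives $\E[f_\xi(s)\one\{s\in W_\xi\}]\le\sqrt{C\bar f(s)g(s)}$. Integrating and applying Jensen's inequality,
\[
\E\,\lambda_\xi(W_\xi)\le\Big(C\int\bar fg\,d\rho\Big)^{1/2}=\big(C\,\E\,\lambda_{\xi'}(W_\xi)\big)^{1/2}.
\]
This is the claim. \qed

\section{Conclusion and Discussions}

With a gap and a local simulator, a policy space alone can drive exploration, and its eluder dimension need not be bounded. In low-rank MDPs, the VC dimension suffices. The fragmentation number marks the exact limit of this phenomenon among conditions on next-feature distributions. Under coverability the cost is subexponential in the horizon, but not polynomial. We leave open the optimal exponents in Theorem~\ref{thm:main} and an oracle-efficient version of Algorithm~\ref{alg:cov}.

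\appendix
\section*{Appendix}

Appendices~\ref{app:frag} and~\ref{app:cov} prove the two lower bounds. Appendix~\ref{app:examples} proves Proposition~\ref{prop:min} and the claims in Section~\ref{sec:examples}.

\section{Proof of Theorem~\ref{thm:frag}}\label{app:frag}

\paragraph{Choosing the sets.} Let $N=8^L$. Take disjoint sets $E_1,\dots,E_N$ and laws $\nu_i\in\cP$ with $\nu_i(E_i)\ge\alpha$. For a uniformly random $I\subseteq[N]$ of size $2^L$, disjointness gives
\[
\E\sum_{i,j\in I,\ i\ne j}\nu_i(E_j)\le\frac{2^L(2^L-1)}{N-1}\le2^{-L}.
\]
Fix a set $I$ attaining this bound. Rename its elements as the $2^L-1$ binary strings $v$ of length less than $L$, together with one extra symbol $\circ$. A draw from $\nu_i$ is \emph{stray} if it lies in $E_j$ for some $j\in I\setminus\{i\}$. For every $i\in I$, this has probability at most $2^{-L}$.

\paragraph{Policies.} For $w\in\{0,1\}^L$, let $\mu_w(x)=w_{|v|+1}$ if $x\in E_v$ for a proper prefix $v$ of $w$. Let $\mu_w(x)=0$ otherwise.

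\paragraph{Transitions.} Let $R=\lceil\alpha^{-1}\log(4L)\rceil$, so that $H=LR+1$. A state consists of a layer, a position and a feature $x$. A position is a pair $(v,i)$ with $i\in[R]$, a leaf in $\{0,1\}^L$, or a sink. At each step the feature is drawn afresh, from $\nu_v$ at position $(v,i)$ and from $\nu_\circ$ elsewhere. The initial position is $(\text{empty string},1)$.

A state at $(v,i)$ with $x\in E_v$ is a \emph{decision state}. There, action $a$ leads to $(va,1)$, or to the leaf $va$ if $|v|=L-1$. At all other states the action does not affect the transition. The position $(v,i)$ leads to $(v,i+1)$ if $i<R$. The positions $(v,R)$, the leaves and the sink lead to the sink. We keep only the combinations of layer and position that these rules can produce. The next position is determined by the current pair, so $\cP_h\subseteq\cP$.

\paragraph{Rewards.} In $\cM_w$, the reward is $\Delta\one\{a=0\}$ at decision states and $\Delta\one\{a=\mu_w(x)\}$ elsewhere. The leaf $w$ pays an extra $1/2$. The total is at most $1/2+H\Delta=5/8$.

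\paragraph{The gap.} At a state that is not a decision state, $\mu_w$ is optimal with gap $\Delta$. Consider a decision state at $v$.

If $v$ is not a prefix of $w$, the leaf $w$ is unreachable. Both successors then have optimal value $\Delta$ times the number of remaining steps. So $0=\mu_w(x)$ is optimal with gap $\Delta$.

If $v$ is a prefix of $w$, following $\mu_w$ reaches $w$ within the horizon with probability at least $1-L(1-\alpha)^R\ge3/4$. Its action is therefore worth at least $3/8$, while the other is worth at most $H\Delta=1/8$. Thus Assumption~\ref{ass} holds. The same estimate gives $Q^*(z_0)\ge3/8$.

\paragraph{Counting queries.} Let $\cM_\circ$ have the same transitions and reward $\Delta\one\{a=0\}$ everywhere. Run an algorithm with $T$ queries on $\cM_\circ$, and draw $w$ uniformly and independently. With the same randomness, the run on $\cM_w$ is identical unless a stray feature is drawn or the leaf $w$ is queried. Each of these events has probability at most $T2^{-L}$.

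A $1/8$-optimal policy for $\cM_w$ must reach the leaf $w$ with probability at least $1/4$. The transitions do not depend on $w$, so the output on $\cM_\circ$ does this for at most four values of $w$. The average success probability is thus at most $(2T+4)2^{-L}$. It is at least $1/2$ only if $T\ge2^{L-2}-2$. \qed

\section{Proof of Theorem~\ref{thm:cov-lower}}\label{app:cov}

The construction pays a bonus for $L$ correct actions in a row. A mistake restarts the count. This is costly because a random event may end the opportunity at any later step, and that cost creates the gap. The event is recognizable only with a secret, so the agent cannot use resets to avoid it.

Let $\Lambda=\sqrt{H\log(1/\Delta)}$, so that $\sqrt H\le\Lambda\le H$. Set
\[
L=\lfloor\Lambda/2\rfloor,\quad B=\lceil4H/\Lambda\rceil,\quad p=1-1/B,\quad N=\lceil e^{\Lambda/5}\rceil,\quad S_h=p^{\max\{h-L,0\}} .
\]
Then $1\le L\le H/2$ and $4\le B\le5H/\Lambda\le5\sqrt H$. Using $e^{-2/B}\le p\le e^{-1/B}$,
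\begin{equation}\label{eq:params}
p^L\ge\Delta^{1/4},\qquad p^{H-L}\le e^{-\Lambda/10},\qquad 2^{-L}\le2e^{-\Lambda/10}.
\end{equation}

\paragraph{States and policies.} An instance is specified by $b\in[B]^H$, $w\in\{0,1\}^H$, and a bijection $\sigma:\{0,\dots,L\}\times[N]\to[(L+1)N]$. A state in layer $h$ is described by a string $y\in[B]^h$, a counter $c\in\{0,\dots,L\}$ and a number $u\in[N]$. It is presented to the agent as the feature $(h,y,\one\{c=L\})$ together with the \emph{tag} $\sigma(c,u)$.

A state is \emph{live} if $c<L$ and $y_i\ne b_i$ for all $L<i\le h$. The policy $\mu_{b,w}$ plays $w_h$ at live states and $0$ elsewhere. It depends only on the feature. The space of these policies has $\log|\Theta|\le H\log(2B)$.

\paragraph{Transitions.} Every transition, including the one from the root, appends a uniform symbol to $y$ and draws a uniform $u$. The counter starts at $0$. At a live state it increases by one if $a=w_h$ and resets to $0$ otherwise. At other states it stays fixed. A state that is not live has no live successors.

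Any policy reaches a given $(y,c,u)$ in layer $h$ with probability at most $B^{-h}/N$. Taking $\rho_h$ uniform shows that the MDP is $(L+1)$-coverable, and $L+1\le H$.

\paragraph{Rewards.} Every step pays $\Delta\one\{a=0\}$. Live states may also pay a \emph{bonus}. For $h<H$, the bonus is $1/2$ if $c=L-1$ and $a=w_h$, and zero otherwise. For $h=H$, it is $g_H(c,a)$, where
\[
g_h(c,a)=\begin{cases}S_{h+L-1-c}/(2S_h),&a=w_h,\\ S_{h+L}/(2S_h),&a\ne w_h.\end{cases}
\]
A path receives at most one bonus, so its total reward is at most $1/2+H\Delta\le1$.

\paragraph{The gap.} First count only bonuses. We claim that the optimal $Q$-function at live states is $g_h$. This holds at $h=H$, and also when $c=L-1$ and $a=w_h$. In the remaining cases, the next state is live with probability $S_{h+1}/S_h$. Since $S$ is nonincreasing, by backward induction its value is then $S_{h+L-c'}/(2S_{h+1})$, where $c'$ is its counter. Substituting $c'=c+1$ or $c'=0$ proves the claim.

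Hence, counting only bonuses, the advantage of $w_h$ at a live state is at least
\[
\frac{S_{h+L-1}-S_{h+L}}{2S_h}\ge\frac{p^{L}}{2B}\ge\frac{\Delta^{1/4}}{10\sqrt H}\ge(H+1)\Delta .
\]
The last step uses $\Delta^{-3/4}\ge H^3$ and $H\ge9$. The other rewards raise each optimal $Q$-value by an amount between $0$ and $H\Delta$. So $w_h$ is optimal with gap at least $\Delta$. At states that are not live, action $0$ is optimal with gap $\Delta$. Thus Assumption~\ref{ass} holds. Also $Q^*(z_0)\ge g_1(0,w_1)=1/2$.

\paragraph{Counting queries.} Draw $b,w,\sigma$ uniformly and independently. Given a successful algorithm with $T$ queries, append one episode of its output policy. This makes $T'=T+H+1$ queries. A $1/4$-optimal policy has expected bonus at least $1/4-H\Delta\ge1/8$, so it receives a positive bonus with probability at least $1/4$. The extended algorithm therefore sees a positive bonus with probability at least $1/8$.

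The numbers $u$ can be drawn in advance, and they are distinct except with probability $T'^2/N$. Condition on distinct values. Revealing $\sigma$ only as needed shows that each new tag is uniform among the unused tags, whatever the counter. Each observed state also has a unique history of actions.

Call a query in layer $h$, with history $a_1,\dots,a_h$ including its own action, \emph{revealing} if either
\begin{itemize}
\item $h\ge L$ and $(a_{h-L+1},\dots,a_h)=(w_{h-L+1},\dots,w_h)$; or
\item $h=H$ and $y_i\ne b_i$ for all $L<i\le H$.
\end{itemize}
Before the first revealing query, no bonus is paid and no counter reaches $L$. Until then, the interaction coincides with a reference process that returns the reward $\Delta\one\{a=0\}$, a uniform new symbol, the flag $0$ and a uniform unused tag. This process is independent of $(b,w)$. In it, each query is revealing with probability at most $2^{-L}+p^{H-L}$. By~\eqref{eq:params},
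\[
\frac18\le\frac{T'^2}{N}+3T'e^{-\Lambda/10}.
\]
This inequality fails if $T'\le e^{\Lambda/10}/48$, which proves the theorem. \qed

\section{Proofs for the examples}\label{app:examples}

\paragraph{Proposition~\ref{prop:min}.} The sets $E_t$ in Definition~\ref{def:dim} are disjoint, which gives the bound by $\frag_\alpha$. In~\cite{mou}, $\dim_E(\Theta)$ is the greatest length of a sequence $(s_t,a_t,a_t')$ with $a_t\ne a_t'$ such that, for each $t$, some two policies play $(a_t,a_t')$ at $s_t$ but do not play $(a_i,a_i')$ at $s_i$ for any $i<t$. Since $\nu_t(E_t)>0$, we can pick a state $s_t$ with feature in $E_t$. The policies $\theta_t,\theta_t'$ differ at $s_t$ and agree at every earlier $s_i$. Their actions at $s_t$ therefore give such a sequence.

\paragraph{Example~\ref{ex:push}.} If $\nu(E)\ge\alpha$, then $\rho(E)\ge\alpha/C$. At most $C/\alpha$ such sets can be disjoint.

\paragraph{Example~\ref{ex:rank}.} We use the standard barycentric spanner argument. The family $\cP_h$ is a bounded subset of its span, which has dimension $r'\le r$. Fix coordinates on the span. Choose $\nu_1,\dots,\nu_{r'}\in\cP_h$ whose determinant has at least half the supremal absolute value. By Cramer's rule, every $\nu\in\cP_h$ equals $\sum_ic_i\nu_i$ with $|c_i|\le2$. Thus $\nu\le2\sum_i\nu_i$, and Example~\ref{ex:push} applies with $C=2r'$.

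\paragraph{Example~\ref{ex:gauss}.} Let $\rho=\mathcal N(0,\sigma^2I)$. Then $\int(d\nu/d\rho)^2d\rho=e^{\|u\|_2^2/\sigma^2}\le e^{R^2}$. By the Cauchy--Schwarz inequality, $\nu(E)\ge\alpha$ implies $\rho(E)\ge\alpha^2e^{-R^2}$. At most $e^{R^2}/\alpha^2$ such sets can be disjoint.

\end{document}
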